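# Sharp Sard theorems for the Cottle constraint qualification in semi-infinite programming with low-dimensional index sets

Claude

*Autonomous unpublished manuscript*

**Abstract** For a system $g_i(x)\le r$, $i\in I$, with $n\ge2$ variables and a compact index set, we ask when the Cottle constraint qualification holds at all feasible points for almost every $r$. For jointly $C^k$ data on a countable union of $C^k$ manifolds of dimension at most $m$, the least sufficient $k$ is $n$ if $m\le1$, and $n+1$ if $m=2$ and $n\ge3$. For $m\ge3$ and $n\ge4$ it is determined within a factor of two. We also treat constraints with negative definite Hessians that depend in a Lipschitz way, in local $C^2$ norms, on an index from any compact metric space of upper box dimension at most $d$. Their exceptional levels have Hausdorff dimension at most $(n+1)d/4$, and for odd $n\ge5$ the resulting condition $d<4/(n+1)$ is sharp. Karush-Kuhn-Tucker conditions follow at almost every level for all locally Lipschitz objectives at once.

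**Keywords** Semi-infinite programming · Constraint qualification · Optimality condition · Morse-Sard theorem · Nonsmooth analysis

## 1 Introduction

A *semi-infinite programming problem* has finitely many variables and infinitely many constraints. In applications such as Chebyshev approximation and robotics, the constraints are usually indexed by a time interval or by a region of small dimension; see [13]. We study the problems

$$\inf f(x)\quad\text{s.t.}\quad g_i(x)\le r,\ \ i\in I,\qquad x\in\mathbb R^n. \tag{SIP$_r$}$$

Here $n\ge2$, $f$ is locally Lipschitz, $I$ is a nonempty compact metric space, and $g_i(x)$ and $\nabla g_i(x)$ are continuous in $(x,i)$. We call $r\in\mathbb R$ the *level*.

Kanzi [12] showed that the Cottle constraint qualification (CCQ) and the Pshenichnyi-Levin-Valadier (PLV) property together imply the Kuhn-Tucker and Guignard qualifications, and lead to Karush-Kuhn-Tucker (KKT) conditions. In our setting the PLV property is automatic. The CCQ is the extended Mangasarian-Fromovitz condition, which also governs the stability of the feasible set [11]. It is therefore important to know how often the CCQ holds. The closing remark of [12] recalls a qualification for min-max systems that is generic under perturbations of the defining functions [9], and stresses that this theory needs an explicit dependence on the index.

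If only the level is perturbed, the question is one of Morse-Sard type; see [5,19] for finite systems. For one $C^k$ constraint, the CCQ holds at almost every level if $k\ge n$ [16], and this is sharp [21]. Barbet, Dambrine and Daniilidis [2] obtained the same exponent for countable compact index sets. For a compact manifold of dimension $m$, Barbet, Dambrine, Daniilidis and Rifford [3], improving on [18], require $k\ge n+m(n+1)$. This is $2n+1$ for a curve and $3n+2$ for a surface. Related quantitative methods are developed in [22].

For index sets without smooth structure, the model is $g_y(x)=-|x-y|^2$, with $y$ in a compact set $F\subset\mathbb R^n$. The exceptional levels then correspond to the critical values of the distance to $F$. These form a null set if $n\le3$, but need not do so if $n\ge4$; see Ferry [7], Fu [8], and [17].

We prove two groups of results.

First, let $k^*(n,m)$ be the least joint smoothness that suffices for all index sets that are countable unions of manifolds of dimension at most $m$. We show that

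$$k^*(n,1)=n,\qquad k^*(n,2)=n+1\quad(n\ge3),$$

and that for $n\ge4$ and $m\ge3$,

$$\Big\lceil \frac n2\Big\rceil\frac m2+1\ \le\ k^*(n,m)\ \le\ \Big\lceil\frac{(n-2)m}2\Big\rceil+3 .$$

Thus a curve of indices costs no extra derivative, and for $n\ge3$ a surface costs exactly one. The gain over [3] comes from using that active indices are global maximizers, and not merely stationary points.

Second, we let $I$ be any compact metric space of upper box dimension at most $d$. We assume that the $g_i$ have negative definite Hessians and are Lipschitz in $i$ for the local $C^2$ norms. The exceptional levels then have Hausdorff dimension at most $(n+1)d/4$. For odd $n\ge5$, they are null for all such systems if and only if $d<4/(n+1)$. The proof combines a Borsuk-Ulam theorem of Haviv [10] with an entropy inequality. It shows that, of $n+1$ active indices, effectively only half can vary freely, in analogy with the upper bound theorem for polytopes [15].

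Section 2 collects notation and tools. Smooth index sets are treated in Sect. 3, and arbitrary ones in Sect. 4. The KKT conditions are derived in Sect. 5.

## 2 Notations and preliminaries

"Null" refers to Lebesgue measure, $\dim_H$ is Hausdorff dimension, and $\partial_c$ is the Clarke subdifferential. The letters $c,C$ denote positive constants that may change from line to line. Put

$$G(x):=\max_{i\in I}g_i(x),\qquad P_r:=\{x\mid G(x)\le r\},$$

and for $x\in P_r$ let $Z(x):=\{\nabla g_i(x)\mid g_i(x)=r\}$.

**Definition 2.1** ([12]) The CCQ holds at $x\in P_r$ if some vector has negative inner product with every element of $Z(x)$. The Kuhn-Tucker qualification (KTCQ) holds if the polar cone of $Z(x)$ lies in the cone of attainable directions of $P_r$ at $x$. The Guignard qualification (GCQ) holds if this polar cone lies in the closed convex hull of the contingent cone.

Since $Z(x)$ is compact, the CCQ means that $0\notin conv(Z(x))$. We denote by $\Sigma$ the set of levels $r$ for which it fails at some point of $P_r$.

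**Theorem 2.2** ([6, Theorem 2.8.2], [12, Theorem 3.7 and Remark 3.8]) *If $G(x)=r$, then $\partial_cG(x)=conv(Z(x))$, so the PLV property holds at $x$. Consequently CCQ $\Rightarrow$ KTCQ $\Rightarrow$ GCQ at $x$.*

**Theorem 2.3** ([20, Chapter VI, Theorems 2 and 4]) *Let $E\subset\mathbb R^N$ be nonempty and bounded, and let $j<\gamma\le j+1$, where $j\ge0$ is an integer.*

(a) *Let $T_z$, $z\in E$, be polynomials of degree at most $j$ such that*
$$|\partial^\alpha(T_z-T_{z'})(z)|\le C|z-z'|^{\gamma-|\alpha|}\qquad(|\alpha|\le j).$$
*Then the $T_z$ are the Taylor polynomials of a function $F\in C^{j,\gamma-j}(\mathbb R^N)$, and $|F(p)-T_z(p)|\le C|p-z|^\gamma$.*

(b) *There is a function $\Delta$, comparable to $\operatorname{dist}(\cdot,E)$ and smooth off $\overline E$, with $|\partial^\alpha\Delta|\le C_\alpha\Delta^{1-|\alpha|}$ there.*

The hypothesis of (a) holds if some function $h$ satisfies $|h(p)-T_z(p)|\le C|p-z|^\gamma$ on a ball whose concentric half contains $E$. Indeed, then $T_z-T_{z'}=O(|z-z'|^\gamma)$ on the ball of radius $|z-z'|/2$ about $z$, and we may rescale and use the equivalence of norms on polynomials.

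**Theorem 2.4** ([10, Theorem 1.2]) *Let $\mathcal F$ be a family of nonempty subsets of $\{1,\dots,q\}$. Suppose that there are unit vectors $u_S\in\mathbb R^e$, $S\in\mathcal F$, with $\langle u_S,u_{S'}\rangle=0$ whenever $S\cap S'=\varnothing$. Then $\{1,\dots,q\}$ is a disjoint union $S^0\cup S^+\cup S^-$, where $|S^0|\le e$ and neither $S^+$ nor $S^-$ contains a member of $\mathcal F$.*

There are finitely many families $\mathcal F$, and the sphere is compact. Hence there is $\varepsilon_0(q,e)>0$ such that the weaker hypothesis $|\langle u_S,u_{S'}\rangle|\le\varepsilon_0$ suffices.

**Theorem 2.5** (Frostman; [14, Theorem 8.8]) *A compact set $X\subset\mathbb R^n$ with $\dim_HX>\alpha>0$ carries a probability measure that gives mass at most $C\rho^\alpha$ to every ball of radius $\rho$.*

The next lemma is an anisotropic form of a standard density argument; compare [4].

**Lemma 2.6** *Let $\kappa_1,\dots,\kappa_N>1$ and $\sum1/\kappa_a\le1$. If $E\subset\mathbb R^N$ and $h:E\to\mathbb R$ satisfies $|h(p)-h(p')|\le C\sum|p_a-p'_a|^{\kappa_a}$, then $h(E)$ is null.*

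*Proof* We may assume that $E$ is bounded and, extending $h$ by continuity, compact. Fix an integer $J$ and let $\kappa=\min\kappa_a$. Take a grid of boxes with sides $\varepsilon^{1/\kappa_a}$, and cut each box into $J^N$ congruent parts. Each box has volume at least $\varepsilon$, so $O(1/\varepsilon)$ boxes meet $E$. Each contributes to $h(E)$ a set of diameter $O(\varepsilon)$.

If all parts of a box meet $E$, a chain through adjacent parts improves this diameter to $O(\varepsilon J^{1-\kappa})$. Every other box meeting $E$ has a part that misses $E$ and lies within distance $o(1)$ of it. As $E$ is compact, there are $o(1/\varepsilon)$ such boxes when $\varepsilon\to0$. So $h(E)$ has measure $O(J^{1-\kappa})$, and $J$ is arbitrary. □

## 3 Constraint qualifications for smooth index sets

We begin with a description of the points where the CCQ fails. It is also used in Sect. 4.

**Definition 3.1** A *$q$-configuration* is a tuple $z=(x,i_1,\dots,i_q,\lambda)$ such that the vectors $a_j:=\nabla g_{i_j}(x)$ are affinely independent and

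$$g_{i_j}(x)=G(x),\qquad\lambda_j>0,\qquad\sum\lambda_j=1,\qquad\sum\lambda_ja_j=0 .$$

We put $U(z):=\{a_1,\dots,a_q\}^\perp$, a space of dimension $n+1-q$.

By Carathéodory's theorem, $\Sigma$ is the set of values $G(x)$ of the $q$-configurations, $1\le q\le n+1$. The $q$-configurations form a separable, locally compact metric space, so it suffices to study them locally. Primes will mark the data of other configurations.

**Lemma 3.2** *Suppose that $\nabla^2g_i(x)$ is continuous in $(x,i)$. Let $z^0$ be a $q$-configuration and $\varepsilon>0$. For all $q$-configurations $z,z'$ sufficiently near $z^0$:*

(a) *$|G(x')-G(x)|\le C|x'-x|^2$ and $|\langle a_j,x'-x\rangle|\le C|x'-x|^2$;*

(b) *$\operatorname{dist}(x'-x,U(z^0))\le\varepsilon|x'-x|$;*

(c) *$|\lambda'-\lambda|\le C\max_j|a'_j-a_j|$.*

*Proof* We have
$$G(x')\ge g_{i_j}(x')\ge G(x)+\langle a_j,x'-x\rangle-C|x'-x|^2 .$$
Averaging with weights $\lambda_j$, and exchanging $z$ and $z'$, gives the first part of (a). Hence $\langle a_j,x'-x\rangle\le C|x'-x|^2$ for all $j$. These numbers have weighted mean zero, with weights bounded below, which gives the second part. Part (b) follows because $a_j$ is close to $a_j^0$. Part (c) follows from $\sum(\lambda'_j-\lambda_j)a_j=\sum\lambda'_j(a_j-a'_j)$ and affine independence. □

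**Definition 3.3** The system is *of class $(k,m)$* if $I\subset\mathbb R^N$ is a compact set that is a countable union of $C^k$ submanifolds of dimension at most $m$, and $g_i(x)=g(x,i)$ with $g\in C^k(\mathbb R^n\times\mathbb R^N)$. We let $k^*(n,m)$ be the least $k\ge1$ such that $\Sigma$ is null for every system of this class.

The submanifolds have no boundary and need not be closed. Thus boxes, polytopes, compact manifolds with corners, and countable compact sets are all admitted.

We need two lemmas about an arbitrary nonempty set $A\subset\mathbb R^n\times\mathbb R^{n'}$, whose points we write as $z=(x,w)$. They refine the decomposition of Morse [16], and use Whitney extension in the manner of Kneser and Glaeser (see [1]).

Let $\Lambda^l$ denote the locally defined functions of class $C^{l-1,1}$, and fix $k\ge2$. For $z\in A$ and $2\le l\le k$, let $N_l(z)$ be the space of gradients at $z$ of the $\Lambda^l$ functions that vanish on $A$ near $z$. Let $W_l(z)$ be its projection to $\mathbb R^{n'}$. Note that $N_k(z)\subset\dots\subset N_2(z)$.

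The dimensions of these spaces are lower semicontinuous on $A$. Choose $z^0\in A$ maximizing their sum. Then each of them is constant on $A$ near $z^0$. From now on we work in a neighborhood of $z^0$, which is shrunk finitely many times.

Choose functions $u_a\in\Lambda^{l_a}$ vanishing on $A$, with $k\ge l_1\ge l_2\ge\dots\ge2$, so that the $\nabla u_a(z^0)$ with $l_a\ge l$ form a basis of $N_l(z^0)$ for every $l$. Call $a$ a *pivot* if $\nabla_wu_a(z^0)$ is not in the span of the $\nabla_wu_b(z^0)$, $b<a$. By constancy of the dimensions, for every $z\in A$:

- the $\nabla u_a(z)$ with $l_a\ge l$ form a basis of $N_l(z)$;
- the $\nabla_wu_a(z)$ with $l_a\ge l$ and $a$ a pivot form a basis of $W_l(z)$.

Put $M_l(p):=\max\{|u_a(p)|\mid l_a\ge l\}$, with $\max\varnothing=0$.

**Lemma 3.4** *Let $\nu_0\in\{1,2\}$ and $\nu_0\le l\le k$. Suppose that the derivatives of order $\nu_0-1$ of $\varphi\in\Lambda^l$ vanish on $A$. Then, for $z\in A$ and $p$ both near $z^0$,*

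$$|\varphi(p)-\varphi(z)|\le C\Big(|p-z|^l+\sum_{\nu=\nu_0}^{l-1}M_{l-\nu+1}(p)^\nu\Big).\tag{1}$$

*Proof* Starting from $\varphi_{\nu_0}=\varphi$, we construct functions $\varphi_\nu\in\Lambda^l$, $\nu\le l$, whose derivatives of orders $\nu_0-1,\dots,\nu-1$ vanish on $A$.

Suppose that $\varphi_\nu$ is given, with $\nu<l$, and put $l'=l-\nu+1\ge2$. Every partial derivative of $\varphi_\nu$ of order $\nu-1$ belongs to $\Lambda^{l'}$ and vanishes on $A$. So for $z\in A$, the symmetric form $D^\nu\varphi_\nu(z)$ vanishes as soon as one argument is orthogonal to $N_{l'}(z)$.

Let $X_a(p)$, $l_a\ge l'$, be the basis dual to the corresponding $\nabla u_a(p)$ in their span. These fields are of class $\Lambda^{l-\nu}$. Define

$$V:=\sum_{l_a\ge l'}u_aX_a,\qquad h(p):=\frac1{\nu!}D^\nu\varphi_\nu(p)[V(p),\dots,V(p)].$$

The function $h$ is a sum of products $b\,u_{a_1}\cdots u_{a_\nu}$, where $b\in\Lambda^{l-\nu}$ and each factor $u_a\in\Lambda^{l-\nu+1}$ vanishes on $A$. Replacing the factors by their Taylor polynomials at $z\in A$ gives, uniformly in $z$,

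$$h(p)=T_z(p)+O(|p-z|^l),\qquad\deg T_z<l .$$

The polynomial $T_z$ has no terms of degree less than $\nu$ in $p-z$. The linear part of $V$ at $z$ is the orthogonal projection onto $N_{l'}(z)$. Hence the term of degree $\nu$ is $D^\nu\varphi_\nu(z)[p-z,\dots,p-z]/\nu!$.

By Theorem 2.3(a), the $T_z$ are the Taylor polynomials of some $\tilde h\in\Lambda^l$. The function $\varphi_{\nu+1}:=\varphi_\nu-\tilde h$ has the required property, and

$$\tilde h(z)=0,\qquad|\tilde h(p)|\le C\big(M_{l'}(p)^\nu+|p-z|^l\big).$$

Finally, Taylor's formula gives $|\varphi_l(p)-\varphi_l(z)|\le C|p-z|^l$. Adding these estimates proves (1). □

**Lemma 3.5** *Let $z=(x,w)$ and $z'=(x',w')$ be points of $A$ near $z^0$, and let $\rho=|z'-z|$. There is a point $z^*=(x',w^*)$ such that $u_a(z^*)=0$ for every pivot $a$, and*

$$|z^*-z|\le C|x'-x|,\qquad M_l(z^*)\le C\rho^l\quad(2\le l\le k).$$

*Proof* Complete $x$ and the pivot functions to a $C^1$ coordinate system by a group $t$ of coordinates of $w$. In this system $z=(x,0,t)$ and $z'=(x',0,t')$. Let $z^*=(x',0,t)$, so that $|z^*-z|\le C|x'-x|$. Let $\Gamma$, defined on $[0,1]$, be the coordinate segment from $z'$ to $z^*$. Its velocity has the form $(0,\dot w)$, where $|\dot w|\le C\rho$ and $\dot w$ is orthogonal to $\nabla_wu_b(\Gamma)$ for all pivots $b$.

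We show by induction on $l\ge2$ that $M_l\le C\rho^l$ on $\Gamma$. Let $\Pi(p)$ be the orthogonal projection onto the orthogonal complement of the $\nabla_wu_b(p)$, where $b$ runs over the pivots with $l_b\ge l$. If $l_a\ge l$, then $F:=\Pi\nabla_wu_a$ is of class $\Lambda^{l-1}$ and vanishes on $A$. Lemma 3.4, with base point $z'$, and the induction hypothesis give

$$|F(\Gamma)|\le C\Big(\rho^{l-1}+\sum_{\nu=1}^{l-2}\rho^{\nu(l-\nu)}\Big)\le C\rho^{l-1}.$$

For $l=2$ the sum is empty, which starts the induction. The derivative of $u_a$ along $\Gamma$ is $\langle F(\Gamma),\dot w\rangle$, and $u_a(z')=0$. Thus $|u_a|\le C\rho^l$ on $\Gamma$. □

**Theorem 3.6** *Suppose that the system is of class $(k,m)$, that $k\ge n$, and that*

$$\frac{n-q}k+\frac{qm}{2k-2}\le1\qquad\text{for }1\le q\le n-2.\tag{2}$$

*Then $\Sigma$ is null.*

*Proof* Let first $q\ge n-1$. Near a $q$-configuration $z^0$, let $s$ be the projection of $x$ onto $U(z^0)$, a space of dimension at most $2$. Lemma 3.2 gives $|G(x')-G(x)|\le C|s'-s|^2$, and Lemma 2.6 applies.

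Now let $q\le n-2$. The set $I$ is the union of the images of countably many $C^k$ charts. Fix charts $\Phi_1,\dots,\Phi_q$, and put

$$\tilde g_j:=g(x,\Phi_j(y_j)),\qquad w:=(y_1,\dots,y_q,\lambda_2,\dots,\lambda_q),\qquad L(x,w):=\sum\lambda_j\tilde g_j,$$

where $\lambda_1=1-\lambda_2-\dots-\lambda_q$. Let $B$ be the set of points $(x,w)$ that represent configurations. On $B$ we have $L=G$ and $\nabla L=0$, because $y_j$ maximizes $\tilde g_j$. We must show that $L(B)$ is null.

Suppose it is not. Remove from $B$ all relatively open sets with null image. By the Lindelöf property, the remaining set $A$ is nonempty, and none of its nonempty relatively open subsets has null image. Apply the construction above to $A$.

The functions $\tilde g_j-\tilde g_1$, $2\le j\le q$, lie in $\Lambda^k$ and vanish on $A$. Their gradients $(a_j-a_1,0)$ are independent there. We may therefore take them as $u_1,\dots,u_{q-1}$. None of them is a pivot. For $z,z'\in A$ near $z^0$, Lemmas 3.4 and 3.5 give

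$$L(z^*)\ge G(x)-C|x'-x|^k-C\sum_{\nu=2}^{k-1}M_{k-\nu+1}(z^*)^\nu.\tag{3}$$

We distinguish two cases.

- *Every $a\ge q$ is a pivot.* Then each $M_l(z^*)$ equals $\mu:=\max_j|\tilde g_j(z^*)-\tilde g_1(z^*)|$. The weights at $z^*$ are bounded below, so
$$G(x')\ge\max_j\tilde g_j(z^*)\ge L(z^*)+c\mu .$$
Since $\mu$ is small, $c\mu$ absorbs the last term of (3), which is $O(\mu^2)$. By symmetry, $|G(x')-G(x)|\le C|x'-x|^k$. As $k\ge n$, Lemma 2.6 shows that a neighborhood of $z^0$ in $A$ has null image.

- *At least $q$ indices are not pivots.* Then $K(z):=\{\zeta\in\mathbb R^n\mid(\zeta,0)\in N_2(z)\}$ has constant dimension at least $q$, and hence depends continuously on $z\in A$. The $u_a$ are of class $\Lambda^2$ and vanish at $z$ and $z'$. So the projection of $x'-x$ onto $K(z)$ is $O(\rho^2)$. If $s$ denotes the projection of $x$ onto $K(z^0)^\perp$, it follows that
$$|x'-x|\le C(|s'-s|+\rho^2).$$
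Together with Lemma 3.2(c), this gives $\rho\le C(|s'-s|+|y'-y|)$ for small $\rho$. Now $G(x')\ge L(z^*)$, and $\nu(k-\nu+1)\ge2k-2$ for $2\le\nu\le k-1$. Thus (3), Lemma 3.5 and symmetry yield
$$|G(x')-G(x)|\le C\big(|x'-x|^k+\rho^{2k-2}\big)\le C\big(|s'-s|^k+|y'-y|^{2k-2}\big).$$
Here $s$ has at most $n-q$ coordinates and $y$ has at most $qm$. By (2) and Lemma 2.6, a neighborhood of $z^0$ in $A$ again has null image.

Both cases contradict the choice of $A$. □

The exponent $2k-2$ also governs the counterexamples.

**Theorem 3.7** *Let $k\ge2$, $m,q,e\ge1$ and $n_0\ge0$ be integers with $n=n_0+qe+q-1$ and*

$$\frac{n_0}k+q\min\Big\{\frac e2,\frac m{2k-2}\Big\}>1.\tag{4}$$

*Then there is a system of class $(k,m)$ with $I=[0,1]^m$ and $[0,1]\subset\Sigma$.*

*Proof* The construction has three parts.

*Cantor sets.* Divide $n_0/k$ and the minimum in (4) by the left side of (4). This gives rational numbers $\theta_0,\theta$ with $\theta_0+q\theta=1$. Choose a power $B>1$ of $2$ such that $b=B^\theta$ is both an $e$-th and an $m$-th power of an integer, and $b_0=B^{\theta_0}$ is an $n_0$-th power of an integer ($b_0=1$ if $n_0=0$).

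For a sequence of digits $\omega=(\omega_l)_{l\ge1}$, put $h_\omega=\sum\omega_lB^{-l}$. Since $B=b_0b^q$, every $r\in[0,1]$ can be written as

$$r=h_{\omega^0}+\sum_{j=1}^qc_jh_{\omega^j},\qquad c_j=b_0b^{j-1},\tag{5}$$

where $\omega^0$ has digits in $\{0,\dots,b_0-1\}$ and the other $\omega^j$ have digits in $\{0,\dots,b-1\}$.

Let $\eta=B^{-1/2}$, so that $\eta<b^{-1/e}$. Identify the $b$ digits with the points of $\{0,\dots,b^{1/e}-1\}^e$, and put $\xi_\omega=\sum\omega_l\eta^l\in\mathbb R^e$. If $\omega$ and $\omega'$ first differ at place $l$, then $|\xi_\omega-\xi_{\omega'}|$ is comparable to $\eta^l$. Hence, for some $\mu>0$,

$$|h_\omega-h_{\omega'}|\le\mu|\xi_\omega-\xi_{\omega'}|^2.\tag{6}$$

As $\theta<m/(2k-2)$, there are $0<\rho<b^{-1/m}$ and $\gamma\in(k,k+1)$ with $\eta\le\rho^{\gamma-1}$. In the same way we obtain points $y_\omega\in\mathbb R^m$, in an arbitrarily small ball about $0$, with $|y_\omega-y_{\omega'}|$ comparable to $\rho^l$.

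*One block.* To the point $z_\omega=(\xi_\omega,y_\omega)$ attach the polynomial
$$T_\omega(\xi,y)=h_\omega-\mu|\xi-\xi_\omega|^2 .$$
The difference $T_\omega-T_{\omega'}$ is affine. Its value at $z_\omega$ is $O(\eta^{2l})=O(\rho^{\gamma l})$, and its gradient is $O(\eta^l)=O(\rho^{(\gamma-1)l})$. So Theorem 2.3 applies to the compact set $E=\{z_\omega\}$ and provides functions $F$ and $\Delta$.

Let $z_{\omega'}$ be a point of $E$ nearest to $p=(\xi_\omega,y)$. By (6),
$$F(p)\le T_{\omega'}(p)+C\Delta(p)^\gamma\le h_\omega+C\Delta(p)^\gamma .$$
Therefore the $C^k$ function $\psi:=F-C\Delta^\gamma$ satisfies

$$\psi(\xi_\omega,y)\le h_\omega=\psi(z_\omega)\quad\text{for all }y,\qquad\nabla\psi(z_\omega)=0 .$$

If $n_0>0$, then $B^{-1}<b_0^{-k/n_0}$. The same extension theorem, applied to constant polynomials on a Cantor set $\{s_\omega\}\subset\mathbb R^{n_0}$ with $b_0$ digits, gives $\varphi\in C^k$ with $\varphi(s_\omega)=h_\omega$ and $\nabla\varphi(s_\omega)=0$, as in [21]. If $n_0=0$, put $\varphi=0$.

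*Joining the blocks.* Write $x=(s,\xi_1,\dots,\xi_q,v)$, where $v\in\mathbb R^q$ and $\sum v_j=0$. Choose disjoint translates $o_j+\{y_\omega\}$ in $[0,1]^m$. Choose smooth functions $0\le\chi_j\le1$ with disjoint supports, equal to $1$ on the respective translates. Define

$$g(x,y)=\sum_{j=1}^q\chi_j(y)\big[\varphi(s)+qc_j\psi(\xi_j,y-o_j)+v_j\big].$$

Given (5), take $s=s_{\omega^0}$, $\xi_j=\xi_{\omega^j}$ and $v_j=r-h_{\omega^0}-qc_jh_{\omega^j}$. Then $\sum v_j=0$, and $g(x,y)\le r$ for all $y$, with equality at the $q$ indices $o_j+y_{\omega^j}$. The differentials in $x$ at these indices are the $dv_j$, whose sum is zero. Thus $r\in\Sigma$. □

**Corollary 3.8**

(a) *If $m\le1$ or $n=2$, then $k^*(n,m)=n$. In all other cases $k^*(n,m)>n$.*

(b) *If $n\ge3$, then $k^*(n,2)=n+1$.*

(c) *If $m\ge2$, then $k^*(n,m)\le\lceil(n-2)m/2\rceil+3$. If also $n\ge4$, then $k^*(n,m)\ge\lceil n/2\rceil m/2+1$.*

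*Proof* Whitney's example [21] gives $k^*\ge n$. Condition (2) is void for $n=2$, and it holds for $m\le1$ and $k=n$, since $2k-2\ge k$. For $m\ge2$, its left side is at most $(2+(n-2)m/2)/(k-1)$. This proves all the upper bounds.

For $n\ge3$ and $m\ge2$, apply Theorem 3.7 with $k=n$, $q=e=1$ and $n_0=n-1$. This gives $k^*>n$. For the lower bound in (c), take $e=1$, $q=\lceil n/2\rceil$ and $n_0=n+1-2q$. Then (4) holds whenever $k-1<qm/2$, because either $q\ge3$, or $q=2$ and $n_0=1$. □

## 4 Constraint qualifications for arbitrary index sets

In this section the index set has no smooth structure. We use only its metric, which may simply be a $C^2$ distance between the constraint functions.

**Definition 4.1** The system is *reverse convex of dimension at most $d$* if:

- each $g_i$ is of class $C^2$, with negative definite Hessian at every point;
- for every ball $B$, there is $C_B$ such that $\|g_i-g_{i'}\|_{C^2(B)}\le C_B\operatorname{dist}(i,i')$;
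- $I$ has upper box dimension at most $d$, that is, for every $\beta>d$ and all large $t$, it can be covered by at most $2^{\beta t}$ sets of diameter at most $2^{-t}$.

Fix such a system and a $q$-configuration $z^0$ with $e:=n+1-q\ge1$. After a linear change of variables, we may assume that $-\sum\lambda_j^0\nabla^2g_{i_j^0}(x^0)$ is the identity. Fix $\varepsilon\in(0,1/10)$ with $9\varepsilon\le\varepsilon_0(q,e)$, where $\varepsilon_0$ was defined after Theorem 2.4. Let $A$ be a sufficiently small compact neighborhood of $z^0$ among the $q$-configurations.

The first lemma says that changing disjoint groups of indices moves $x$ in directions that are almost non-acute, provided the two displacements have very different sizes.

**Lemma 4.2** *There is a constant $K\ge2$ with the following properties, for all $z,z',z''\in A$ and $0<\delta<1$. Put $h'=x'-x$ and $h''=x''-x$.*

(a) *$|h'|+|\lambda'-\lambda|\le\frac K3\max_j\operatorname{dist}(i_j,i'_j)$.*

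(b) *Suppose that for every $j$, both $\operatorname{dist}(i_j,i'_j)$ and $\operatorname{dist}(i_j,i''_j)$ are at most $3\delta$, and one of them is at most $3\delta^2$. If $K\delta^2\le|h'|\le|h''|/K$, then $\langle h',h''\rangle\le3\varepsilon|h'||h''|$.*

*Proof* Put $\psi_j=g_{i'_j}-g_{i_j}$. The two relations $\sum\lambda_ja_j=0$ and $\sum\lambda'_ja'_j=0$ give

$$\sum\lambda'_j\nabla\psi_j(x')=Qh'-\sum(\lambda'_j-\lambda_j)a_j,\tag{7}$$

where $Q=-\sum\lambda'_j\int_0^1\nabla^2g_{i_j}(x+\theta h')\,d\theta$ is within $\varepsilon$ of the identity. Take the inner product with $h'$ and use Lemma 3.2(a). Since $|\lambda'-\lambda|$ is small, we get $|h'|\le C\max_j\operatorname{dist}(i_j,i'_j)$. Lemma 3.2(c) gives the same bound for $|\lambda'-\lambda|$. This proves (a) for all large $K$.

Under the hypotheses of (b), we thus have $|h''|+|\lambda'-\lambda|\le C\delta$. We claim that for every $j$,

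$$\langle\nabla\psi_j(x'),h''-h'\rangle\le C\delta^2|h''|.\tag{8}$$

This is clear if $\operatorname{dist}(i_j,i'_j)\le3\delta^2$. Otherwise $\operatorname{dist}(i_j,i''_j)\le3\delta^2$. The indices $i_j,i'_j,i''_j$ attain the maximum at $x,x',x''$, respectively. Hence $\psi_j(x')\ge0$ and

$$\psi_j(x'')\le(g_{i''_j}-g_{i_j})(x'')\le(g_{i''_j}-g_{i_j})(x)+C\delta^2|h''|\le C\delta^2|h''|.$$

The Hessian of $\psi_j$ is $O(\delta)$, so Taylor's formula at $x'$ proves (8).

Now take the inner product of (7) with $h''-h'$. By Lemma 3.2(a), the last sum contributes $O(\delta|h''|^2)$. So $\langle Qh',h''-h'\rangle\le C\delta^2|h''|$, and

$$\langle h',h''\rangle\le2\varepsilon|h'||h''|+|h'|^2+C\delta^2|h''|.$$

The constant $C$ does not depend on $K$, so (b) holds for large $K$. □

Fix $\beta>d$, a large integer $t_0\ge2$, and a number $T=2^Jt_0$. For $t=t_0,2t_0,\dots,T$, there are nested partitions $\mathcal D_t$ of $I$ such that:

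- $\mathcal D_t$ has at most $2^{\beta t+1}$ members, each of diameter at most $3\cdot2^{-t}$;
- for $t<T$, each member of $\mathcal D_t$ contains at most $\lceil2^{\beta t+1}\rceil$ members of $\mathcal D_{2t}$.

To construct them, take $\mathcal D_T$ from the covering in Definition 4.1. Given $\mathcal D_{2t}$, assign each of its members to a set of the $2^{-t}$-covering that it meets. Split each resulting group into batches of size $\lceil2^{\beta t+1}\rceil$ and at most one smaller batch. The unions of the batches form $\mathcal D_t$, and both properties follow by induction.

Below, all constants are independent of $t$ and $T$. For $t<T$ and $S\subset\{1,\dots,q\}$, write $z\sim_Sz'$ if $i_j$ and $i'_j$ lie in the same member of $\mathcal D_t$ for all $j$, and in the same member of $\mathcal D_{2t}$ for all $j\notin S$.

**Lemma 4.3** *Let $\delta=2^{-t}$. The set $A$ can be colored with at most $t^C$ colors so that the following holds. Each color has a partition $\{1,\dots,q\}=S^0\cup S^+\cup S^-$, with $|S^0|\le e$, such that $|x'-x|<2K\delta^2$ whenever $z,z'$ have this color and $z\sim_{S^+}z'$ or $z\sim_{S^-}z'$.*

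*Proof* Let $\mathcal U=-\mathcal U$ be a finite $\varepsilon$-net of the unit sphere of $U(z^0)$. By Lemma 3.2(b), the direction of every nonzero difference $x'-x$ is within $3\varepsilon$ of some $u\in\mathcal U$.

Let $R_{S,u}(z)$ be the set of integers $l$ for which some $z'\in A$ satisfies

$$z'\sim_Sz,\qquad K\delta^2\le2^{-l}\le|x'-x|<2^{1-l},\qquad\Big|\frac{x'-x}{|x'-x|}-u\Big|\le3\varepsilon .$$

As $A$ is small, $R_{S,u}(z)\subset\{1,\dots,2t\}$. Call $(S,u)$ *rich* at $z$ if this set has more than $2\log_2K+3$ elements.

The color of $z$ records which pairs $(S,u)$ are rich. For every other pair, it records the set $R_{S,u}(z)$ and, for each $l$ in this set, the integer vector $\lfloor n2^lx\rfloor$ modulo $2n+1$. There are at most $t^C$ colors.

Two points with the same residue vector at $l$ cannot satisfy $2^{-l}\le|x'-x|<2^{1-l}$. Indeed, the upper bound forces their integer vectors to be equal, and then $|x'-x|<2^{-l}$.

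Fix a color. Let $\mathcal F$ consist of the sets $S$ for which there are $z\sim_Sz'$ of this color with $|x'-x|\ge2K\delta^2$. By Lemma 4.2(a), $\varnothing\notin\mathcal F$. For $S\in\mathcal F$ and such a pair, choose $l$ and $u_S\in\mathcal U$ matching the length and direction of $x'-x$. Then $l\in R_{S,u_S}(z)$ and $l\in R_{S,-u_S}(z')$. By the preceding paragraph, both $(S,u_S)$ and $(S,-u_S)$ are rich for this color.

Let $S,S'\in\mathcal F$ be disjoint, and let $z$ have the given color. For either sign, richness provides elements of $R_{S,\pm u_S}(z)$ and $R_{S',u_{S'}}(z)$ that differ by at least $\log_2K+1$. The two corresponding configurations, suitably ordered, satisfy the hypotheses of Lemma 4.2(b). Hence $\langle\pm u_S,u_{S'}\rangle\le9\varepsilon\le\varepsilon_0$.

Theorem 2.4, in its approximate form, now gives a partition with $|S^0|\le e$ and $S^+,S^-\notin\mathcal F$. □

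**Theorem 4.4** *If the system is reverse convex of dimension at most $d$, then*

$$\dim_H\{x\mid0\in\partial_cG(x)\}\le\frac{(n+1)d}2,\qquad\dim_H\Sigma\le\frac{(n+1)d}4 .$$

*In particular, $\Sigma$ is null if $d<4/(n+1)$.*

*Proof* For $q=n+1$, Lemma 3.2(b) shows that $x$ is locally constant on the configurations. So let $e\ge1$, and let $X$ be the projection of $A$ to $\mathbb R^n$. By Lemma 3.2(a), $\dim_HG(X)\le\frac12\dim_HX$. Since $\beta>d$ is arbitrary, it suffices to show that $\dim_HX\le(n+1)\beta/2$.

Suppose that $\dim_HX>\alpha>(n+1)\beta/2$, and take the measure of Theorem 2.5. Move the mass of each dyadic cube of side $2^{-T}$ to one point of $X$ in that cube, and choose a configuration in $A$ over this point. We obtain a random configuration $z$ with finitely many values.

Let $X_t$ be the dyadic cube of side $2^{-t}$ containing $x$. Let $Y_t$ be the tuple of members of $\mathcal D_t$ containing $i_1,\dots,i_q$. Writing $H$ for Shannon entropy in base $2$, we have

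$$H(X_t)\ge\alpha t-C\qquad(t\le T).\tag{9}$$

Fix $t<T$, and condition on a value of $Y_t$ and on a color from Lemma 4.3. Denote entropy for this conditional law by $H'$. Split $Y_{2t}$ into $Y^0,Y^+,Y^-$ according to the partition of that color. By Lemma 4.3, each of the pairs $(Y^0,Y^+)$ and $(Y^0,Y^-)$ determines $X_{2t}$ up to boundedly many possibilities. Thus

$$H'(X_{2t},Y^0,Y^\pm)\le(|S^0|+|S^\pm|)\beta t+C .$$

By submodularity of entropy, the sum of the two left sides is at least $H'(X_{2t},Y_{2t})+H'(X_{2t},Y^0)$. Moreover, $2|S^0|+|S^+|+|S^-|\le q+e=n+1$. Hence

$$H'(Y_{2t})+H'(X_{2t})\le(n+1)\beta t+C .$$

Now average over the conditioning. The color has entropy $O(\log t)$, so

$$H(Y_{2t})+H(X_{2t})-2H(Y_t)\le(n+1)\beta t+C\log t .$$

In view of (9), this gives

$$\frac{H(Y_{2t})}{2t}\le\frac{H(Y_t)}t-\Big(\alpha-\frac{(n+1)\beta}2\Big)+\frac{C\log t}t .$$

Add these inequalities for $t=t_0,2t_0,\dots,T/2$. The error terms have bounded sum, and $H(Y_{t_0})\le q(\beta t_0+1)$. For large $J$ we obtain $H(Y_T)<0$, which is impossible. □

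The next example shows that the bound is attained for odd $n$. The use of mutually orthogonal planes goes back to Ferry [7].

*Example* Let $n=2q-1\ge3$, $0<d<1$ and $d\le2/q$. Put $\eta=2^{-1/d}<1/2$. For binary sequences $\omega$, let

$$\xi_\omega=\sum_{l\ge1}\omega_l\eta^l,\qquad h_\omega=\sum_{l\ge1}\omega_l\eta^{2l}.$$

Then (6) holds, and $\{\xi_\omega\}$ has box dimension $d$. Write $\mathbb R^{n+1}$ as an orthogonal sum of $q$ planes. For small $\tau>0$, place in the $j$-th plane the points

$$y_{j,\omega}=\big(1+\tau^32^{j-1}h_\omega\big)^{-1/2}\big(\cos(\tau\xi_\omega),\sin(\tau\xi_\omega)\big).$$

They form a compact set $I$ of box dimension $d$. By (6), if $\tau$ is small enough,

$$\langle y_{j,\omega},y_{j,\omega'}\rangle\le|y_{j,\omega}|^2\qquad\text{for all }j,\omega,\omega'.\tag{10}$$

Let $o=q^{-1/2}(1,0,\dots,1,0)$ and identify $\mathbb R^n$ with $o^\perp$. Let $\sigma$ be a smooth concave function on $\mathbb R$ with $\sigma'<0$ and $\sigma(s)=\sqrt{1-s}$ near $0$. Define

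$$g_y(x)=\big\langle y,\,x+\sigma(|x|^2)\,o\big\rangle,\qquad y\in I .$$

Since $\langle y,o\rangle>0$, this system is reverse convex of dimension at most $d$.

Choose any points $y_j=y_{j,\omega^j}$, $1\le j\le q$, and put

$$r=\Big(\sum|y_j|^{-2}\Big)^{-1/2},\qquad p=r\sum|y_j|^{-2}y_j .$$

The vector $p$ is a unit vector near $o$, so $p=x+\sigma(|x|^2)o$ for a small $x$. By (10), $g_y(x)\le r$ on $I$, with equality at each $y_j$. The function $\sum|y_j|^{-2}g_{y_j}$ has a local maximum at $x$, because $p$ maximizes $\langle p,\cdot\rangle$ on the unit sphere. Hence $r\in\Sigma$.

Finally, $r^{-2}=q+\tau^3\sum_lD_l\eta^{2l}$, where the digits $D_l\in\{0,\dots,2^q-1\}$ are arbitrary. As $\eta^2\le2^{-q}$, these numbers form a set of Hausdorff dimension $qd/2=(n+1)d/4$. If $q\ge3$ and $d=2/q$, they fill an interval.

**Corollary 4.5**

(a) *Let $n\ge5$ be odd. Then $\Sigma$ is null for every reverse convex system of dimension at most $d$ if and only if $d<4/(n+1)$.*

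(b) *If a nonempty compact set $F\subset\mathbb R^n$ has upper box dimension $d$, then the Clarke critical values of $\operatorname{dist}(\cdot,F)$ form a set of Hausdorff dimension at most $(n+1)d/4$.*

*Proof* Part (a) combines Theorem 4.4 with the example. For (b), apply Theorem 4.4 to $g_y(x)=-|x-y|^2$, $y\in F$. □

## 5 Necessary optimality conditions

We now return to (SIP$_r$). The exceptional set below depends only on the constraints, and not on the objective.

**Theorem 5.1** (KKT condition) *Suppose that one of the following holds:*

(i) *the system is of class $(n,1)$;*

(ii) *it is of class $(n+1,2)$;*

(iii) *it is of class $(k,m)$, with $m\ge3$ and $k\ge(n-2)m/2+3$;*

(iv) *it is reverse convex of dimension at most $d$, with $d<4/(n+1)$.*

*Then $\Sigma$ is null, and for every $r\notin\Sigma$:*

(a) *the CCQ, KTCQ and GCQ hold at every point of $P_r$;*

(b) *for every locally Lipschitz $f$ and every local solution $\bar x$ of* (SIP$_r$)*, there are at most $n$ active indices $i_j$ and scalars $\lambda_j\ge0$ such that*

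$$0\in\partial_cf(\bar x)+\sum_j\lambda_j\nabla g_{i_j}(\bar x).\tag{11}$$

*If all the sets $P_r$ are bounded, then $\mathbb R\setminus\Sigma$ is also open and dense.*

*Proof* The set $\Sigma$ is null by Corollary 3.8 or Theorem 4.4. At points with $G(x)<r$, statements (a) and (b) are immediate. At the other feasible points, (a) follows from Theorem 2.2.

Let $\bar x$ be a local solution with $G(\bar x)=r$. It is a local minimizer of $\max\{f-f(\bar x),G-r\}$. By [6, Proposition 2.3.12] and Theorem 2.2,
$$0\in\theta\,\partial_cf(\bar x)+(1-\theta)\,conv(Z(\bar x))$$
for some $\theta\in[0,1]$. The CCQ forces $\theta>0$, and Carathéodory's theorem for cones gives (11).

Finally, $\Sigma$ is the image under $G$ of the closed set $\{x\mid0\in\partial_cG(x)\}$. It is therefore closed when the $P_r$ are bounded. □

With one more variable, the systems of Theorem 3.7 violate the KKT condition itself.

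*Example* Take such a system, and replace its constraints by $g_i(x)+x_0^2\le r$ in $\mathbb R^{n+1}$. For $r\in[0,1]$, let $\bar x\in P_r$ be a point where the original system violates the CCQ. As in Lemma 3.2, $G(x)\ge r-C^2|x-\bar x|^2$ near $\bar x$. So nearby feasible points satisfy $|x_0|\le C|x-\bar x|$, and $(0,\bar x)$ is a local solution for the convex objective $f=x_0+C|x-\bar x|$. Every subgradient of $f$ has $x_0$-component $1$, while every constraint gradient at $(0,\bar x)$ has $x_0$-component $0$. Thus, at each level in $[0,1]$, condition (11) fails for some objective.

*Remark 5.2* Two gaps remain. For $m,n\ge3$ we have no exact formula for $k^*(n,m)$; for $n\ge4$, the bounds of Corollary 3.8(c) differ by a factor of at most two. Theorem 4.4 suggests that the lower bound is nearer to the truth, but its proof needs definite Hessians and does not establish this. For even $n\ge6$, adding a variable $x_0$ and the term $-x_0^2$ to the example of Sect. 4 only places the critical dimension for reverse convex systems between $4/(n+1)$ and $4/n$.
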